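# The Dissipation Price of Equilibrium-Independent Passive Voltage Support in Modular Islanded AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equilibrium-independent passivity (EIP) of the subsystems certifies the stability of an islanded AC microgrid (ImG) for any topology. It has been suggested that flexible AC transmission system (FACTS) devices be admitted on the same terms. We determine what this costs for balanced three-phase devices without an energy source. The lower bounds cover nonlinear, dynamic controllers that know the absolute phase.

For shunt compensators, we find the least active power that voltage support requires. If the reactive rating is to be swept across a ±5% voltage band and the phase may vary by 26°, the least peak loss is 4.72 times that rating. For two-terminal voltage regulators, we find the least no-load loss. Designs with ideal current sinks attain or approach these bounds.

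We also consider networks with a uniform $R/X$ ratio, equal source voltages, and one load with $0\le Q/P\le X/R$. There, EIP shunt compensators that are idle at no load cannot increase the loadability. Finally, under regularity assumptions, the loss bounds persist when EIP is replaced by plug-and-play stability itself.

## I. Introduction

ImGs connect distributed generation units (DGUs) and loads over networks whose composition changes during operation. This calls for stability conditions that each subsystem can meet on its own. Building on [2], [3], Strehle *et al.* [1] showed that EIP in a synchronized *dq* frame is such a condition. They verified it for controlled DGUs, dynamic lines, and a class of nonlinear loads. They also noted that further components, FACTS devices among them, can join provided that their closed loops are EIP.

Whether a useful FACTS device can meet this proviso was left open. Static compensators (STATCOMs) and voltage regulators differ from DGUs in having no energy source. Their task is to correct the voltage amplitude while consuming almost no power.

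Related work falls into two classes. The first examines given control laws. Closest to this paper, Dey and Kulkarni [4] show that the linearized admittances of droop-controlled converters are non-passive at low frequencies, and they observe the same for a PI-controlled STATCOM. In [5], lagged reactive support is shown to erode a sufficient passivity certificate. The second class enlarges the certificate through multipliers or other supply rates [6]–[8].

Neither class rules out a better controller within the framework of [1], whose common clock offers additional freedom. For instance, the per-unit law $I=-jk(V-1)$ is passive, has volt/var slope $k$ at $V=1$, and consumes nothing at zero phase. No argument at a single operating point can therefore yield a positive loss bound.

This paper makes four contributions.

*First*, we compute the least loss of an EIP shunt compensator, both for a prescribed volt/var curve at all phases and for prescribed band-edge values on any phase window (Theorem 1).

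*Second*, we compute the least no-load loss of an EIP voltage regulator (Theorem 2).

*Third*, for uniform networks with equal DGU voltages and one load of suitable power factor, we show that EIP shunt compensators that are idle at no load cannot push the power–voltage curve outward (Theorem 3).

*Fourth*, we show that a regular device that undercuts the loss bounds is unstable in some ImG built from the subsystems of [1] (Theorem 4 and Corollary 1). For such devices, no stability theorem with the generality of [1] can avoid the cost.

Three ideas are borrowed. The monotonicity of EIP steady states is from [9], [10]. Deriving efficiency limits from monotonicity goes back to Page's work on frequency conversion [11]. Destabilizing a non-passive system with a passive one is the principle of converse passivity theorems [12]. To our knowledge, the loss bounds and their sharpness are new.

### A. Preliminaries and notation

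*1) Complex variables:* We write $V=V^{\rm d}+jV^{\rm q}$ and $\langle x,y\rangle=\operatorname{Re}(x^{\mathsf H}y)$ on $\mathbb C^n$. Currents and powers are counted into a device. At a terminal absorbing $P+jQ$, let

$$V=re^{j\theta},\qquad I=(a-jrb)e^{j\theta},\qquad a=P/r,\qquad b=Q/r^2 .$$

For two such pairs, with $\varphi=\theta'-\theta$, expanding the product gives

$$\langle V'-V,I'-I\rangle=a'(r'-r\cos\varphi)-a(r'\cos\varphi-r)-rr'(b'-b)\sin\varphi. \tag{1}$$

*2) EIP and monotonicity:* Consider a system with $n$ terminals,

$$\dot x=f(x,I),\qquad V=h(x),\qquad V,I\in\mathbb C^n. \tag{2}$$

As in [1], an equilibrium always means a member of a given set of feasible equilibria.

**Definition 1.** System (2) is *EIP* if every equilibrium $(\bar x,\bar V,\bar I)$ admits a $C^1$ function $H\ge0$ with $H(\bar x)=0$ and $\dot H\le\langle V-\bar V,I-\bar I\rangle$.

**Lemma 1** ([9], [10]). *Any two equilibria of an EIP system satisfy*

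$$\langle V'-V,I'-I\rangle\ge0. \tag{3}$$

*Proof:* Evaluate the dissipation inequality of one equilibrium at the other, where $\dot H=0$. ∎

The choice of inputs and outputs plays no role in this argument. A set or map satisfying (3) is called *monotone*.

*3) Monotone extensions:* We use the following consequence of Minty's theorem [13, Ch. 12]. Every monotone subset of $\mathbb C^n\times\mathbb C^n$ lies in a maximal monotone set $M$. For each $\lambda>0$, every $V$ is uniquely of the form $X+\lambda Y$ with $(X,Y)\in M$. The map $M_\lambda:V\mapsto Y$ is monotone and Lipschitz.

## II. Modeling and Problem Formulation

### A. Device Model

**Assumption 1.** All signals are balanced, and all *dq* frames are synchronized at the frequency $\omega_0$.

A device is any system (2), with the controller states included in $x$. We do not assume invariance under rotations, so the controller may use the absolute phase.

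**Definition 2.** A device is *sourceless* if its *loss* $\langle V,I\rangle$ is nonnegative at every equilibrium.

*Remark 1:* By Tellegen's theorem, both the loss and the left side of (3) add over interconnections. The loss bounds below thus also apply to whole subnetworks of lines, EIP loads, and sourceless EIP devices. In that case they bound the total consumption.

### B. Problem Formulation

Fix a voltage band $0<r_1<r_2$. For a phase window of width $0<w\le2\pi$, let

$$\Omega_w=\{re^{j\theta}: r_1\le r\le r_2,\ 0\le\theta\le w\}.$$

**Specification A (volt/var curve).** A continuous, piecewise $C^1$ function $b$ on $[r_1,r_2]$ is given. At every $V\in\Omega_{2\pi}$, the one-terminal device has an equilibrium with $Q=r^2b(r)$.

**Specification B (band edges).** Numbers $Q_1,Q_2$ with $\Delta:=Q_2/r_2^2-Q_1/r_1^2>0$ are given. At every $V\in\Omega_w$, the one-terminal device has an equilibrium, with $Q\le Q_1$ if $r=r_1$ and $Q\ge Q_2$ if $r=r_2$.

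The condition $\Delta>0$ says exactly that no fixed reactance meets this specification.

**Specification C (regulator).** A rating $P_{\rm N}>0$ and an output band $0<\rho_1<\rho_2$ are given, with

$$\kappa:=\frac{\rho_2/\rho_1-1}{r_2/r_1-1}\le1 .$$

For every $V_1\in\Omega_w$ and $P_{\rm L}\in[0,P_{\rm N}]$, the two-terminal device has an equilibrium that delivers $P_{\rm L}$ at terminal 2 at unity power factor, with $\rho_1\le|V_2|\le\rho_2$.

In each case, we fix one such equilibrium per operating condition and call these the *operating equilibria*.

**Problem 1.** How small can the loss of a sourceless EIP device be under each specification? Can it be smaller if only plug-and-play stability is required?

With $\varphi^*=\arccos(r_1/r_2)$, the answers will be

$$P_{\rm A}(r)=r\left(\frac12\int_{r_1}^{r}s^3\Big(\frac{db}{ds}\Big)^2ds\right)^{1/2}, \tag{4}$$

$$P_{\rm B}(w)=\frac{r_1r_2^2\,\Delta\sin\varphi}{r_2-r_1\cos\varphi},\qquad\varphi=\min\{w,\varphi^*\}, \tag{5}$$

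$$P_{\rm C}=(1-\kappa)\frac{r_2}{r_1}P_{\rm N}. \tag{6}$$

The function $P_{\rm B}$ is continuous and nondecreasing. It equals $r_1r_2^2\Delta/\sqrt{r_2^2-r_1^2}$ for $w\ge\varphi^*$.

## III. Control Design

This section constructs devices that attain or approach (4)–(6). Their optimality is proved in Section IV.

### A. Realization of Monotone Laws

Let $F:\mathbb C^n\to\mathbb C^n$ be continuous and monotone with $F(0)=0$, and consider

$$C\dot V=I-F(V),\qquad C>0. \tag{7}$$

For $n=1$, this is the load node of [1] with the ideal current sink $F(V)-j\omega_0CV$. The equilibria of (7) are given by $I=F(V)$. The device is sourceless, by (3) against $(0,0)$. It is EIP with the positive definite storage function $H=\frac C2|V-\bar V|^2$.

The next lemma allows us to design a law on part of the space only.

**Lemma 2.** *Let $G$ be continuous and monotone on an open set $U\subseteq\mathbb C^n$, with $\langle V,G(V)\rangle\ge0$. On any compact $K\subset U$, it is a uniform limit of smooth, strictly monotone maps $F:\mathbb C^n\to\mathbb C^n$ with $F(0)=0$.*

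*Proof:* The graph of $G$ together with $(0,0)$ is monotone. Let $M$ be a maximal extension, so that $M_\lambda(0)=0$. Choose a closed $\delta$-neighborhood of $K$ inside $U$, and let $m$ bound $|G|$ on it.

For $V\in K$ and $\lambda m\le\delta$, the map $X\mapsto V-\lambda G(X)$ sends the closed $\delta$-ball about $V$ into itself. By Brouwer's theorem it has a fixed point $X$. Then $M_\lambda(V)=G(X)$ and $|X-V|\le\lambda m$. Hence $M_\lambda\to G$ uniformly on $K$ as $\lambda\to0$.

Now convolve $M_\lambda$ with a narrow nonnegative mollifier, subtract the value at the origin, and add a small positive multiple of $V$. Each step preserves monotonicity and changes the map arbitrarily little on $K$. The last step makes the monotonicity strict. ∎

### B. Shunt Compensators

**Proposition 1.** *Some sourceless EIP device meets Specification A with loss $P_{\rm A}(r)$ at every operating equilibrium.*

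*Proof:* Put $a(r)=P_{\rm A}(r)/r$, and extend $a$ and $b$ continuously by constants outside $[r_1,r_2]$. Let $F(re^{j\theta})=(a(r)-jrb(r))e^{j\theta}$. Since $a(r_1)=0$, this map is continuous and $F(0)=0$.

For $0<r\le r'$, the Cauchy–Schwarz inequality gives

$$(b'-b)^2\le\int_r^{r'}\frac{s^3}{2}\Big(\frac{db}{ds}\Big)^2ds\int_r^{r'}\frac{2\,ds}{s^3}=(a'^2-a^2)(r^{-2}-r'^{-2}).$$

Consequently,

$$r^2r'^2(b'-b)^2\le(a'^2-a^2)(r'^2-r^2)=(ar+a'r')^2-(a'r+ar')^2 .$$

The right side of (1) equals $ar+a'r'-(a'r+ar')\cos\varphi-rr'(b'-b)\sin\varphi$. It is therefore nonnegative for every $\varphi$. Thus $F$ is monotone, and (7) is the required device. ∎

**Proposition 2.** *For every $\varepsilon>0$, some smooth, sourceless EIP device of the form (7) meets Specification B with loss at most $P_{\rm B}(w)+\varepsilon$ throughout $\Omega_w$.*

*Proof:* Let $b_1=Q_1/r_1^2$. We first construct a continuous law.

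*Case $w\ge\varphi^*$.* Apply Proposition 1 to

$$b(r)=b_1+c\,(1-r_1^2/r^2),\qquad c=\frac{r_2^2\Delta}{r_2^2-r_1^2}.$$

The values $Q_1$ and $Q_2$ are met exactly. The loss is $cr_1\sqrt{r^2-r_1^2}\le P_{\rm B}(w)$.

*Case $w<\varphi^*$.* Here the law uses the clock. Fix $\eta>0$ with $w+\eta<\varphi^*$. On the half-plane $\operatorname{Im}V>0$, let $\vartheta=\arg(V-r_1)\in(0,\pi)$ and

$$G(V)=-jb_1V-j\beta(\vartheta)(V-r_1),$$

where $\beta\ge0$ is continuous and nonincreasing. The first term contributes nothing to (3). By (1), applied about the center $r_1$, the second contributes

$$-|V-r_1|\,|V'-r_1|\,\big(\beta(\vartheta')-\beta(\vartheta)\big)\sin(\vartheta'-\vartheta)\ge0 .$$

So $G$ is monotone. Its powers are

$$P=\beta\,r_1r\sin\theta\ge0,\qquad Q=b_1r^2+\beta\,r(r-r_1\cos\theta).$$

On the arc $r=r_2$, $0<\theta\le w+\eta$, the angle $\vartheta$ increases strictly with $\theta$. It stays below $\pi/2$ because $r_2\cos\theta>r_1$. On this range of $\vartheta$, set

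$$\beta=\frac{r_2\Delta}{r_2-r_1\cos\theta},$$

which is decreasing. Beyond it, let $\beta$ decrease continuously to zero at $\vartheta=\pi/2$ and remain zero.

On the outer arc we obtain $Q=Q_2$ and $P=P_{\rm B}(\theta)$. On $r=r_1$ we have $\vartheta>\pi/2$, so $Q=Q_1$. By (1) with $\varphi=0$, the ratio $P/r$ is nondecreasing along rays, so the loss peaks on the outer arc.

The rotated law $e^{-j\eta}G(e^{j\eta}V)$ is thus defined on a neighborhood of $\Omega_w$. It meets Specification B with loss at most $P_{\rm B}(w+\eta)$.

*Smoothing.* In either case, carry out the construction with $Q_1-\eta$ and $Q_2+\eta$ for a small $\eta>0$. Then apply Lemma 2 with $K=\Omega_w$, keeping the errors in $P$ and $Q$ below $\eta$. The claim follows because (5) is continuous in $w$ and $\Delta$. ∎

### C. Voltage Regulators

**Proposition 3.** *For every $\varepsilon>0$, some sourceless EIP device meets Specification C with no-load loss at most $P_{\rm C}+\varepsilon$ at $|V_1|=r_2$.*

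*Proof:* Choose per-unit bases with $r_1=\rho_1=P_{\rm N}=1$. Write $r_2=1+\delta$, so that $\rho_2=1+\kappa\delta$. Take $0<\kappa_0<\kappa$ and $\lambda=(\kappa-\kappa_0)\delta$. Let $\Pi_c$ be the projection onto the disc of radius $c$ about the origin. Define

$$J_1=\Pi_1\!\left(\frac{(1+\lambda)V_1-V_2}{\lambda}\right),\qquad J_2=\frac{(\mathrm{id}-\Pi_{1-\kappa_0})(V_2-\kappa_0V_1)}{\lambda},$$

$$F(V_1,V_2)=\big((1+\lambda)J_1-\kappa_0J_2,\ J_2-J_1\big).$$

This circuit consists of a current limiter, a voltage clamp, and fixed transformers. Both $\Pi_c$ and $\mathrm{id}-\Pi_c$ are monotone. Hence $F$ is a sum of two maps $T^{\mathsf T}g(TV)$ with $g$ monotone and $T$ a real matrix, so $F$ is monotone. Moreover $F(0)=0$, and (7) applies.

Since $F$ commutes with rotations, we may take $V_1=r\in[1,1+\delta]$ and $V_2=\rho$ real. The delivered power is $\rho(J_1-J_2)$.

At $\rho=1$, we have $J_1=1$ and $J_2\le0$, so this power is at least 1. At $\rho=\rho_2$, we have $J_1\le1\le J_2$, so it is at most 0. By continuity, every $P_{\rm L}\in[0,1]$ is delivered at some $\rho\in[1,\rho_2]$.

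At $r=r_2$ and $\rho=\rho_2$, we have $J_1=J_2=1$. This is a no-load equilibrium with loss $(1+\delta)(1+\lambda-\kappa_0)$, which tends to $P_{\rm C}$ as $\kappa_0\to\kappa$. ∎

## IV. Loss and Stability Analysis

Sections IV-A and IV-B show that the designs above are optimal. Section IV-C treats compensators spread over a network. Section IV-D removes the EIP hypothesis from the loss bounds.

### A. Least Loss of Shunt Compensators

**Theorem 1.** *Consider a sourceless EIP device with one terminal.*

*(a) Under Specification A, its loss is at least $P_{\rm A}(r)$ at every operating equilibrium. One device attains this bound at all of them.*

*(b) Under Specification B, its loss at the operating equilibrium with $V=r_2e^{j\theta}$ is at least $P_{\rm B}(\theta)$, for each $\theta\in[0,w]$. The infimum of the peak loss on $\Omega_w$ over all such devices is $P_{\rm B}(w)$.*

*Proof:* Sharpness follows from Propositions 1 and 2. For the lower bounds, compare two operating equilibria with

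$$r<r',\qquad|\varphi|\le\arccos(r/r'). \tag{8}$$

By (1) and (3),

$$a'\ge\frac{a\,(r'\cos\varphi-r)+rr'(b'-b)\sin\varphi}{r'-r\cos\varphi}. \tag{9}$$

Here $a\ge0$ since the device is sourceless, and its coefficient is nonnegative by (8).

For (b), take $V'=r_2e^{j\theta}$ and $V=r_1e^{j(\theta-\varphi)}$ with $\varphi=\min\{\theta,\varphi^*\}$. Then $b'-b\ge\Delta$, and (9) gives $r_2a'\ge P_{\rm B}(\theta)$.

For (a), rewrite (9) as

$$a'\ge\xi a+\zeta\,\frac{b'-b}{\sqrt{r^{-2}-r'^{-2}}},\qquad \xi=\frac{r'\cos\varphi-r}{r'-r\cos\varphi},\qquad\zeta=\frac{\sqrt{r'^2-r^2}\,\sin\varphi}{r'-r\cos\varphi}.$$

Direct calculation gives $\xi^2+\zeta^2=1$. As $\varphi$ runs through (8), $\zeta$ runs from $-1$ to $1$, so $(\xi,\zeta)$ covers the half-circle $\xi\ge0$.

Let $m(r)\ge0$ be the infimum of $a$ over all phases at amplitude $r$. Replace $a$ by $m(r)$, maximize over $\varphi$, and take the infimum over the phase of $V'$. This yields

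$$m(r')^2\ge m(r)^2+\frac{(b(r')-b(r))^2}{r^{-2}-r'^{-2}} .$$

Sum these inequalities over a partition of $[r_1,r]$ that contains the corners of $b$. As the mesh tends to zero, the sum of the last terms tends to $\frac12\int_{r_1}^r s^3(db/ds)^2ds$. Hence $r\,m(r)\ge P_{\rm A}(r)$. ∎

*Remark 2:* At $\varphi=\varphi^*$, the coefficient of $a$ in (9) vanishes. For $w\ge\varphi^*$, even an EIP device with a battery must therefore absorb the active power $P_{\rm B}(w)$. In this range, neither an energy source nor the clock lowers the peak.

*Remark 3:* For a lossless device, (1) and (3) reduce to $(b'-b)\sin\varphi\le0$. If the characteristic is continuous on $\Omega_w$, letting $\varphi\to0$ from both sides shows that $b$ does not depend on $r$. The steady-state susceptance can then respond to the phase, but not to the amplitude.

### B. Least Loss of Voltage Regulators

**Theorem 2.** *Every sourceless EIP device meeting Specification C has no-load loss at least $P_{\rm C}$ at $|V_1|=r_2$. The infimum over all such devices equals $P_{\rm C}$.*

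*Proof:* Compare the full-load equilibrium at $V_1=r_1e^{j\theta}$ with the no-load equilibrium at $V_1'=r_2e^{j\theta}$. Let $P_0$ be the loss at the latter.

At full load, terminal 1 absorbs at least $P_{\rm N}$. By (1), its contribution to (3) is at most

$$(r_2-r_1)\Big(\frac{P_0}{r_2}-\frac{P_{\rm N}}{r_1}\Big).$$

At terminal 2, we have $I_2=-P_{\rm N}V_2/|V_2|^2$ and $I_2'=0$. Its contribution is at most

$$P_{\rm N}\Big(\frac{|V_2'|}{|V_2|}-1\Big)\le\kappa P_{\rm N}\frac{r_2-r_1}{r_1}.$$

The sum is nonnegative, so $P_0\ge P_{\rm C}$. Proposition 3 gives sharpness. ∎

### C. Loadability of a Compensated Network

**Assumption 2.** The network is connected, and all lines have the same $R/X$ ratio with $R,X>0$. All DGUs hold the same voltage $E>0$. A single load, at a non-DGU node $m$, absorbs $P+jQ$ with $P>0$ and $0\le Q/P\le X/R$. Each non-DGU node may carry a sourceless one-terminal EIP device for which $(V,I)=(E,0)$ is an equilibrium. Line charging is neglected or counted as part of these devices.

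**Theorem 3.** *Let Assumption 2 hold, and let $Z$ be the Thévenin impedance of the series line network at node $m$. At any equilibrium, the load amplitude $r>0$ satisfies*

$$\big|r+Z(P-jQ)/r\big|\le E. \tag{10}$$

*Thus the uncompensated network can also serve the load, and $r$ does not exceed its high-voltage solution.*

*Proof:* We first reduce all devices to one at node $m$. Write the line impedances as $z/g_l$ with $g_l>0$. Let $\mathcal L$ be the Laplacian with weights $g_l$, grounded at the DGUs. With $u_k=E-V_k$ and total shunt currents $I_k$, Kirchhoff's laws read $\mathcal Lu=zI$.

Put $\gamma=(\mathcal L^{-1})_{mm}$ and $t_k=(\mathcal L^{-1})_{mk}/\gamma$. Then $Z=z\gamma$, and $0\le t_k\le1$ by the maximum principle. Let $I_{\rm L}$ be the load current, $D_k$ the device currents, and $D=\sum_kt_kD_k$. It follows that

$$u_m=Z(I_{\rm L}+D).$$

Comparing each device with its equilibrium $(E,0)$ gives $d_k:=-\langle u_k,D_k\rangle\ge0$. Since the devices are sourceless, $\langle E,D_k\rangle\ge-d_k$. The Cauchy–Schwarz inequality $|u_m|^2\le\gamma\,u^{\mathsf H}\mathcal Lu$ gives

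$$\langle u_m,I_{\rm L}\rangle-\sum_kd_k=\operatorname{Re}(1/z)\,u^{\mathsf H}\mathcal Lu\ge\operatorname{Re}(1/Z)\,|u_m|^2=\langle u_m,I_{\rm L}+D\rangle .$$

Hence $\langle u_m,D\rangle\le-\sum_kd_k\le0$, and

$$\langle V_m,D\rangle=\langle E,D\rangle-\langle u_m,D\rangle\ge\sum_k(1-t_k)d_k\ge0 .$$

Now rotate the frame so that $V_m=r$. Write $Z=R+jX$, $I_{\rm L}=p-jq$, and $D=a+jc$. The last two inequalities become $a\ge0$ and

$$(Rp+Xq)a+(Xp-Rq)c+R|D|^2\le0 .$$

Since $q\ge0$ and $Xp\ge Rq$, this forces $c\le0$. Finally, $E=|r+ZI_{\rm L}+ZD|$, so

$$E^2-|r+ZI_{\rm L}|^2=2r(Ra-Xc)+2|Z|^2(pa-qc)+|ZD|^2\ge0 .$$

This is (10). After squaring and multiplying by $r^2$, it is a monic quadratic inequality in $r^2$ with positive constant term. So $r^2$ lies between two positive roots, which are the squared amplitudes of the uncompensated power flow solutions. ∎

### D. Necessity for Plug-and-Play Stability

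We now regard $\mathbb C^n$ as $\mathbb R^{2n}$ and write $\mathbf J$ for multiplication by $j$.

Call an equilibrium of (2) *regular* if its terminal voltages are nonzero, $f$ and $h$ are $C^2$ nearby, and $\begin{bmatrix}f_x&f_I\\h_x&0\end{bmatrix}$ is nonsingular. The linearization then has an admittance matrix $Y(s)$ that is analytic near $s=0$. Every tangent to a curve of equilibria satisfies $\delta I=Y(0)\,\delta V$.

**Theorem 4.** *Suppose that $\langle v,Y(0)v\rangle<0$ for some $v$ at a regular equilibrium of a device. Then this equilibrium is part of an unstable equilibrium of an ImG whose other subsystems are Π-lines, constant-impedance loads with positive conductance, and DGUs with the port-Hamiltonian controller of [1]. For $n=1$, one DGU, its local load, and one line of any prescribed cable type suffice.*

*Proof:* *Step 1: A matching susceptance matrix.* If $n\ge2$, perturb $v$ so that $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. Write $\langle v,Y(0)v\rangle=-\lambda|v|^2$ with $\lambda>0$. Put $y=-Y(0)v-\lambda v$, so that $\langle v,y\rangle=0$.

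We claim that $jBv=y$ for some real symmetric $n\times n$ matrix $B$. For $n=1$, this holds because $y/v$ is imaginary. For $n\ge2$, let

$$U=[\operatorname{Re}v,\ \operatorname{Im}v],\qquad W=[\operatorname{Re}(-jy),\ \operatorname{Im}(-jy)].$$

The condition $\langle v,y\rangle=0$ says that $U^{\mathsf T}W$ is symmetric. With $U^+=(U^{\mathsf T}U)^{-1}U^{\mathsf T}$, the matrix

$$B=WU^++(WU^+)^{\mathsf T}-(U^+)^{\mathsf T}U^{\mathsf T}WU^+$$

is symmetric and satisfies $BU=W$, which proves the claim. It follows that

$$\chi(\sigma)=\det\big(Y(0)+\mathbf JB+\sigma^{-1}\mathbf 1\big)$$

vanishes at $\sigma=1/\lambda>0$. This zero is isolated, since $\chi$ is a monic polynomial in $\sigma^{-1}$.

*Step 2: The DGUs.* Connect each terminal by a tie line to a DGU of its own, with local load $Y_{\rm P}-jY_{\rm Q}$. In the controller of [1], choose $\nu_{11}=\nu_{22}=1$, $\alpha_{11}=\alpha_{22}=-\mu$, and $k_{\rm I1}=k_{\rm I2}=k$. The filter current then obeys

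$$L_{\rm t}\dot I_{\rm t}=-\mu(I_{\rm t}-j\omega_0C_{\rm t}V^*)-(1+kL_{\rm t})(V-V^*)-\mu k\!\int(V-V^*)\,dt .$$

The DGU and its load thus have the admittance

$$\Big(\frac ks+\frac1{L_{\rm t}s+\mu}+sC_{\rm t}+Y_{\rm P}\Big)\mathbf 1+(\omega_0C_{\rm t}-Y_{\rm Q})\mathbf J. \tag{11}$$

*Step 3: The coupling.* For each $p<q$ with $B_{pq}\ne0$, add a load node joined to DGUs $p$ and $q$ by two coupling lines of reactance $X$. Ignore resistances and conductances for now. The self-admittance of this node at $s=0$ is then $jc$. Any real $c$ can be obtained by choosing the line capacitances and the node's $Y_{\rm Q}\ge0$.

Eliminating the node produces the off-diagonal admittance $-j/(cX^2)$, so we take $c=-1/(X^2B_{pq})$. We then choose $C_{\rm t}>0$ and $Y_{\rm Q}\ge0$ in (11) to make the total diagonal susceptances equal to $B_{pp}$.

*Step 4: The unstable mode.* In fixed units, give a common value $\varepsilon>0$ to $k$, $1/\mu$, every $Y_{\rm P}$, every coupling line resistance, and every tie line length. Let $N_\varepsilon(s)$ be the admittance presented to the device. Put $s=\varepsilon\sigma$, with $\sigma$ in a small closed disc about $1/\lambda$ in the open right half-plane.

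As $\varepsilon\to0$, the coupling line impedances tend to $X\mathbf J$ and the self-admittances of the added nodes tend to $c\mathbf J$. Both limits are nonsingular. The impedances and shunt admittances of the tie lines tend to zero, while $k/s=1/\sigma$. Hence

$$\det\big(Y(\varepsilon\sigma)+N_\varepsilon(\varepsilon\sigma)\big)\to\chi(\sigma)$$

uniformly on the disc. By Hurwitz's theorem, the left side has a zero there for all small $\varepsilon$. A corresponding kernel vector gives a nonzero solution of the linearized ImG proportional to $e^{\varepsilon\sigma t}$, with $\operatorname{Re}\sigma>0$.

*Step 5: The equilibrium.* Set each reference $V^*$ to the voltage that the device equilibrium requires at the DGU end of its tie line. These voltages are nonzero for small $\varepsilon$. They determine the remaining voltages and currents, and the integrator states can be chosen to supply those currents.

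For small $\varepsilon$, the current balance at the device terminals, including the tie line capacitors, is locally solvable for $I$ by the implicit function theorem. The ImG is therefore locally a $C^1$ differential equation. By Step 4 and Lyapunov's indirect method, its equilibrium is unstable. ∎

Call a device equilibrium *plug-and-play stable* if it is never part of an unstable equilibrium of an ImG whose other subsystems are EIP with positive definite storage functions. The subsystems used in Theorem 4 are of this kind by [1].

**Corollary 1.** *The lower bounds of Theorem 1 hold for every sourceless device, EIP or not, whose operating equilibria are regular, plug-and-play stable, and $C^1$ in $V$. Under Specification B, the infimum of the peak loss in this class is again $P_{\rm B}(w)$.*

*Likewise, the bound of Theorem 2 holds without EIP if the two equilibria in its proof are joined by a $C^1$ path of regular, plug-and-play stable equilibria along which $V_1$ and $I_2$ vary affinely.*

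*Proof:* By Theorem 4, $\langle\delta V,\delta I\rangle\ge0$ along any curve of such equilibria. For a compensator, integration gives (3) whenever the segment from $V$ to $V'$ lies in the operating region.

The proof of Theorem 1 uses only pairs satisfying (8). For these, $\langle V,V'-V\rangle\ge0$, so the amplitude increases along the segment. The phase also moves monotonically between its end values. The segment therefore lies in the operating region, and the bounds follow.

The devices of Proposition 2 are regular. They are plug-and-play stable because the sum of the storage functions is a Lyapunov function [1]. This gives sharpness.

For a regulator, parameterize the path by $[0,1]$. The derivative of $\langle V_1'-V_1,I_1(t)\rangle+\langle V_2(t),I_2'-I_2\rangle$ is $\langle\delta V,\delta I\rangle\ge0$. Integrating gives (3), which is all that the proof of Theorem 2 needs from EIP. ∎

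*Remark 4:* Theorem 4 uses slow integrators and selected reactive elements, both of which [1] permits. It limits guarantees that hold for all network and controller parameters. It does not say that a STATCOM is unstable in any particular installation.

## V. Numerical Illustration

The following values are evaluations of (4)–(6). Let $r_1=0.95$ and $r_2=1.05$. Take the reactive rating as the power base, so that $Q_1=-1$ and $Q_2=1$. Then $\varphi^*\approx25.21^\circ$.

**Table I. Least peak loss under Specification B**

| Phase window $w$ | 1° | 2° | 5° | 10° | 19.5° | $\ge\varphi^*$ |
|---|---|---|---|---|---|---|
| Loss / reactive rating | 0.37 | 0.73 | 1.78 | 3.20 | 4.56 | 4.72 |

The value 19.5° is the spread of the DGU reference phases in the simulation of [1]. Keeping the loss below 2% of the rating requires a window narrower than 0.055°.

For the linear droop $Q=20(r-1)$ at all phases, (4) gives $P_{\rm A}(1)\approx3.37$. Such a compensator must consume more than three times its rating at nominal voltage, where it exchanges no reactive power.

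A regulator that narrows ±5% to ±1% has $\kappa\approx0.192$. By Theorem 2, its no-load loss at the top of the input band is at least $0.89\,P_{\rm N}$.

## VI. Conclusion

We determined the least power that sourceless shunt compensators and voltage regulators must consume to be EIP in a synchronized *dq* frame. For ordinary specifications, it is comparable to the device rating or several times larger. Under regularity assumptions, the same bounds follow from plug-and-play stability alone.

A modular theory that includes efficient, regular voltage support devices must therefore give up some of the generality of [1]. It can, for example, restrict the admissible networks and DGU gains, or certify each compensator together with a sufficiently large load.

## References

[1] F. Strehle, P. Nahata, A. J. Malan, S. Hohmann, and G. Ferrari-Trecate, "A unified passivity-based framework for control of modular islanded AC microgrids," arXiv:2104.02637, 2021.

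[2] P. Nahata and G. Ferrari-Trecate, "Passivity-based voltage and frequency stabilization in AC microgrids," in *Proc. European Control Conf.*, 2019.

[3] F. Strehle, A. J. Malan, S. Krebs, and S. Hohmann, "Passivity conditions for plug-and-play operation of nonlinear static AC loads," arXiv:2002.05057, 2020.

[4] K. Dey and A. M. Kulkarni, "Passivity-based decentralized criteria for small-signal stability of power systems with converter-interfaced generation," arXiv:2110.01216, 2021.

[5] "Passivity certificates for grid-forming networks under grid-following power support," arXiv:2612.20666, 2026.

[6] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150, 2026.

[7] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids—Part I," arXiv:2609.07315, 2026.

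[8] X. Ru, X. Peng, J. Chen, and F. Liu, "Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems," arXiv:2611.15240, 2026.

[9] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[10] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

[11] C. H. Page, "Frequency conversion with positive nonlinear resistors," *J. Res. Nat. Bur. Standards*, vol. 56, 1956.

[12] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin: Springer, 1998.
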